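\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Convergence Rates for Momentum on\\ Variance-Normalized Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MVN-Grad divides each stochastic gradient by a running estimate of its standard deviation, plus a constant $\eps$, and then applies momentum. Its known nonconvex guarantee requires gradients bounded by $G$ and has leading term $G^2\sqrt{dL\Delta_0}/(\eps\sqrt T)$. We improve this term to $\sigma\sqrt{dL\Delta_0/T}$, the rate of SGD under coordinate-wise noise variance $\sigma^2$. It contains no $\eps$, no $G$ and no logarithm. We also give guarantees for the expected gradient norm that do not require bounded gradients. A factor $1/\eps$ remains in a term of order $1/T$, and we prove that it cannot be removed. With the best step size and variance decay rate, the worst-case number of iterations needed to reach gradient norm $\tau$ is $\widetilde\Theta(\tau^{-4}+\eps^{-1}\tau^{-2})$, whereas the previous bound was $O(\eps^{-2}\tau^{-4})$. We further determine the largest safe step size up to a constant, and the bias floor up to a logarithm. Finally, although no tuning converges in the worst case when $\eps=0$, we show that $\eps=0$ is admissible if the noise has a bounded density.
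\end{abstract}

\section{Introduction}

Adaptive optimizers such as Adam \cite{adam} and LaProp \cite{laprop} rescale each coordinate by a moving average of squared gradients. A second family rescales by a moving average of squared \emph{deviations} from the mean gradient. It includes AdaBelief \cite{adabelief}, ACProp \cite{acprop} and the MVN-Grad method of Patitucci and Mokhtari \cite{pm}. These methods retain the magnitude of the gradient when the noise is small. They are also harder to analyze, because the denominator no longer dominates the numerator.

Consider an $L$-smooth objective on $\R^d$ with initial gap $\Delta_0$, and stochastic gradients whose coordinates are bounded by $G$ and have variance at most $\sigma^2$. For $\eps\le G$ and step size $\eta=O(\eps/L)$, the general convergence theorem of \cite{pm} gives
\begin{equation}\label{eq:old}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|^2
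=O\Big(\frac{G\Delta_0}{\eta T}+L\eta\,\frac{dG^3}{\eps^2}+\frac{d(1-\beta_2)G^3\sigma^3}{\eps^4}\Big).
\end{equation}
This bound leaves two questions open.

The first is whether the powers of $1/\eps$ are necessary. After tuning $\eta$, the leading term of \eqref{eq:old} exceeds the rate of SGD by a factor $G^2/(\sigma\eps)$. The authors of \cite{pm} attribute the dependence on $\eps$ to variance normalization itself, but give no matching lower bound. For Adam, the dependence on $\eps$ is at most logarithmic \cite{defossez}.

The second is whether bounded gradients are necessary. The proof of \eqref{eq:old} bounds every normalized gradient by $G/\eps$. For second-moment methods the assumption has been removed \cite{wangadam,lidonglin,jin}, but those arguments use the fact that the squared gradient is added to the denominator.

\medskip\noindent\textbf{Contributions.}
We answer both questions. The cost of variance normalization is real, but it is additive and leaves the leading term untouched.

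\begin{itemize}[leftmargin=*,itemsep=4pt]
\item \textbf{General Nonconvex Convergence.} We improve all three terms of \eqref{eq:old} and obtain the leading term $\sigma\sqrt{dL\Delta_0/T}$. For the expected gradient norm, bounded variance alone suffices for convergence. The analysis covers the bias corrections (Theorem~\ref{thm:main}; Corollary~\ref{cor:rate}).

\item \textbf{Matching Lower Bounds.} Above a constant multiple of $\eps/L$, every step size fails on some one-dimensional problem with exact gradients (Theorem~\ref{thm:ramp}). For $\eps\le\sigma$, every choice of $\eta$ and $\beta_2$ needs
\[
\Omega\Big(\frac{d\sigma^2L\Delta_0}{\tau^4}+\frac{\sigma}{\eps}\cdot\frac{L\Delta_0}{\tau^2}\Big)
\]
iterations to reach accuracy $\tau$. When $L\Delta_0\ge d\sigma^2$, our upper bound matches this up to a logarithm in the second term (Theorem~\ref{thm:lower}).

\item \textbf{The Bias Floor.} For fixed $\beta_2$ and $\eps\le\sigma$, the worst-case error that small steps cannot remove is of order $d(1-\beta_2)\sigma^3/\eps$, up to a logarithm. The lower bound holds on a convex problem (Theorem~\ref{thm:floor}).

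\item \textbf{Nondegenerate Noise.} If the noise has a bounded density, its scale takes over the role of $\eps$, and $\eps=0$ is allowed (Theorem~\ref{thm:density}).
\end{itemize}

\noindent\textbf{Additional related work.}
The nonconvex rates in \cite{adabelief,acprop} also depend polynomially on an a priori lower bound for the denominator. To our knowledge, ours are the first matching bounds on this dependence for a variance-normalized method. Appendix~\ref{app:related} discusses these works and the origins of the techniques we use.

\section{The Algorithm}

\begin{algorithm}[t]
\caption{MVN-Grad \cite{pm}; all operations are coordinate-wise}\label{alg}
\begin{algorithmic}[1]
\Require $x_0$, $\eta>0$, $\beta_1\in(0,1)$, $\beta_2\in[0,1)$, $\eps\ge0$, $\eps_s\ge0$; set $m_0=s_0=u_0=0$
\For{$t=1,2,\dots$}
\State obtain a stochastic gradient $g_t$ at $x_{t-1}$
\State $m_t\gets\beta_1m_{t-1}+(1-\beta_1)g_t$
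\State $s_t\gets\beta_2s_{t-1}+(1-\beta_2)(g_t-m_t)^2+\eps_s$
\State $z_t\gets g_t/\big(\sqrt{s_t/(1-\beta_2^t)}+\eps\big)$
\State $u_t\gets\beta_1u_{t-1}+(1-\beta_1)z_t$
\State $x_t\gets x_{t-1}-\eta u_t/(1-\beta_1^t)$
\EndFor
\end{algorithmic}
\end{algorithm}

We study Algorithm~\ref{alg} without modification. As in the theory of \cite{pm}, we take $\eps_s=0$; Remark~\ref{rem:psi} treats $\eps_s>0$. Define the residual and the averaging weights
\[
r_t=g_t-m_t,\qquad \theta_t=\frac{1-\beta_2}{1-\beta_2^t},\qquad
\pi_{t,k}=\frac{(1-\beta_1)\beta_1^{t-k}}{1-\beta_1^t}.
\]
With $\hat s_0=0$, the algorithm reads
\begin{equation}\label{eq:alg}
\begin{gathered}
\hat s_t=(1-\theta_t)\hat s_{t-1}+\theta_tr_t^2=\theta_t\sum_{k=1}^t\beta_2^{t-k}r_k^2,\\
D_t=\sqrt{\hat s_t}+\eps,\qquad z_t=\frac{g_t}{D_t},\qquad
x_t=x_{t-1}-\eta\sum_{k=1}^t\pi_{t,k}z_k.
\end{gathered}
\end{equation}

\noindent\textbf{Bias corrections.}
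The bound \eqref{eq:old} is proved for the \emph{uncorrected variant}, which omits the factors $1-\beta_1^t$ and $1-\beta_2^t$. This variant is \eqref{eq:alg} with $\theta_t=1-\beta_2$ and $\pi_{t,k}=(1-\beta_1)\beta_1^{t-k}$. In both cases $\theta_t$ is nonincreasing, and
\begin{equation}\label{eq:weights}
1-\beta_2\le\theta_t\le1-\beta_2+\frac1t,\qquad
(1-\beta_1)\beta_1^{t-k}\le\pi_{t,k}\le\beta_1^{t-k}.
\end{equation}

\noindent\textbf{Why $\eps$ matters.}
With $g_0=r_0=0$, the residual satisfies
\begin{equation}\label{eq:res}
r_t=\beta_1(g_t-m_{t-1})=\beta_1(r_{t-1}+g_t-g_{t-1}).
\end{equation}
Thus the denominator registers only \emph{changes} of the gradient. If the observed gradient varies slowly, the effective step size $\eta/D_t$ can be close to $\eta/\eps$, however large the gradient is. If it is noisy, the effective step size is about $\eta/\sigma$. A single $\eta$ has to serve both situations, and this produces the ratio $\sigma/\eps$ in our results.

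\section{Theoretical Guarantees}

We first give the upper bound. We then show that its step-size condition and each of its main terms are necessary, and finally turn to noise with a density.

Throughout, $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\beta_1$. Those without subscripts may change from line to line. The norm $\|\cdot\|$ is Euclidean, $(\cF_t)$ is the filtration of the run, and $\E_{t-1}=\E[\,\cdot\mid\cF_{t-1}]$. The following is the setting of \eqref{eq:old} with the gradient bound removed.

\begin{assumption}\label{ass}
The function $F:\R^d\to\R$ is $L$-smooth and $F(x_0)-\inf F\le\Delta_0$. The oracle returns $g_t=\nabla F(x_{t-1})+\xi_t$, where $\xi_t$ is $\cF_t$-measurable, $\E_{t-1}\xi_t=0$, and $\E_{t-1}\xi_{t,i}^2\le\sigma^2$ for every $i$.
\end{assumption}

\subsection{General convergence guarantee}

For $\eps>0$ and a horizon $T\ge1$, let
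\[
K=\sigma+\eps,\qquad \ell=\log\Big(e+\frac{3\sigma^2}{\eps^2}\Big),\qquad
\bar\theta=\frac1T\sum_{t=1}^T\theta_t,\qquad
\rho=\min\Big\{\frac{\sigma^2}{\eps^2},\,1+\frac{\ell}{T\theta_T}\Big\}.
\]
Note that $\bar\theta\le1-\beta_2+(1+\log T)/T$, and that $\rho\le2$ once $(1-\beta_2)T\ge\ell$.

\begin{theorem}\label{thm:main}
There is $c_0\in(0,1]$ with the following property. Let Assumption~\ref{ass} hold, and run Algorithm~\ref{alg} or its uncorrected variant with $\beta_2\in[0,1)$, $\eps>0$ and $\eta\le c_0\eps/L$. Put
\begin{equation}\label{eq:E}
\cE=\frac{\Delta_0}{\eta T}+\rho\Big(L\eta d+\frac{d\sigma^2\bar\theta}{\eps}\Big).
\end{equation}
(i) If $\|g_t\|_\infty\le G$ almost surely for all $t$, then
\begin{equation}\label{eq:sq}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|^2\le
C\min\Big\{(G+\eps)\cE,\ \ K\cE+\frac{G^2}{K^2}L\eta\cE+\frac{G^4}{K^4}d\sigma^2\bar\theta\Big\}.
\end{equation}
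(ii) With no bound on the gradients, and with $\nu^4=\sup_{t,i}\E\xi_{t,i}^4\in[0,\infty]$,
\begin{align}
\frac1d\Big(\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|_1\Big)^2
&\le C\Big(K+\sqrt{L\eta\cE/d}\Big)\cE,\label{eq:l1}\\
\Big(\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|\Big)^2
&\le C\Big(K+\sqrt{L\eta\cE}+\min\big\{\sqrt d\,\sigma,\,(d\bar\theta)^{1/4}\nu\big\}\Big)\cE.\label{eq:l2}
\end{align}
\end{theorem}

Theorem~\ref{thm:main} implies \eqref{eq:old}. In the setting of that bound we have $\eps\le G$ and $\bar\theta=1-\beta_2$, and we may assume $\sigma\le G$. The first entry of the minimum in \eqref{eq:sq}, with only $\rho\le\sigma^2/\eps^2$, gives
\[
C\Big(\frac{G\Delta_0}{\eta T}+L\eta\,\frac{dG\sigma^2}{\eps^2}+\frac{d(1-\beta_2)G\sigma^4}{\eps^3}\Big),
\]
which is at most \eqref{eq:old} term by term. For $\eta>c_0\eps/L$, the bound \eqref{eq:old} is already of order at least $dG^2$, the trivial bound. The main gain comes from the other entries of the two minima.

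\begin{corollary}\label{cor:rate}
In Theorem~\ref{thm:main}, let $T\ge\ell$ and set
\[
1-\beta_2=\frac\ell T,\qquad
\eta=\min\Big\{\frac{c_0\eps}{L},\,\frac K\sigma\sqrt{\frac{\Delta_0}{LdT}}\Big\},\qquad
B=L\Delta_0+d\sigma^2(\ell+\log T).
\]
If $\|g_t\|_\infty\le G$, then
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|^2
\le C\sigma\sqrt{\frac{dL\Delta_0}{T}}+C\Big(1+\frac\sigma\eps+\frac{G^4}{K^4}\Big)\frac BT.
\end{equation}
If the gradients are unbounded and $T\ge B/K^2$, the same bound without the term $G^4/K^4$ holds for the left side of \eqref{eq:l1}. It also holds for the left side of \eqref{eq:l2} if $d\bar\theta\nu^4\le K^4$, and otherwise with an extra factor $\sqrt d$.
\end{corollary}

\begin{remark}\label{rem:psi}
The proof applies to every denominator $D_t=\psi(\sqrt{\hat s_t})$ such that
\begin{equation}\label{eq:psi}
\psi\text{ is nondecreasing and $1$-Lipschitz on }[0,\infty),\qquad\psi(0)=\eps>0,\qquad\psi(y)\ge y.
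\end{equation}
In particular, it covers Algorithm~\ref{alg} with $\eps_s>0$. There $s_t/(1-\beta_2^t)=\hat s_t+\eps_s/(1-\beta_2)$, so the results hold with $\eps+\sqrt{\eps_s/(1-\beta_2)}$ in place of $\eps$.
\end{remark}

\noindent\textbf{Challenges in the analysis.}
For second-moment methods, a logarithmic potential bounds $\sum_tz_t^2$ along every path. Here it controls only $\sum_t r_t^2/D_t^2$. The noise can cancel the tracking error $\nabla F(x_{t-1})-m_{t-1}$, in which case $r_t$ vanishes while $z_t$ is large. We show that such cancellation has a price in conditional expectation. Since the noise has mean zero, it must be balanced by other outcomes, and those outcomes lower $1/D_t$. We charge both the bias of $z_t$ and its excess second moment to the expected decrease of $1/D_t$, and these decreases telescope (Lemmas~\ref{lem:path} and~\ref{lem:step}). The identity \eqref{eq:res} then shows that $D_t$ is typically $O(\sigma+\eps)$, even if $G$ is much larger.

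\medskip\noindent\textbf{Comparison with SGD, Adam and LaProp.}
The total noise variance is at most $d\sigma^2$, so the first term of \eqref{eq:rate} is the classical rate of SGD \cite{gl}. The $\ell_1$ bound has the leading term that Li, Dong and Lin \cite{lidonglin} obtain, up to logarithms, for RMSProp with momentum applied after normalization. Thus variance normalization loses nothing against these guarantees at leading order. The term $\sigma B/(\eps T)$ has no counterpart in the bounds of \cite{defossez} for Adam. We show next that a term of this kind is unavoidable.

\subsection{Step-size threshold and iteration complexity}

\begin{theorem}\label{thm:ramp}
Let $\eps\ge0$, $\beta_2\in[0,1)$, and let $\eta>0$ satisfy $\eta\ge24\eps/((1-\beta_1)L)$. For every $\gamma>0$ there is an $L$-smooth $F:\R\to\R$ with $|F'|\le\gamma$ and $F(x_0)-\inf F\le\gamma^2/L$ on which Algorithm~\ref{alg}, given exact gradients, satisfies
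\[
|F'(x_{t-1})|=\min\Big\{\gamma,\ \frac{(1-\beta_1)^2L\eta\,t}{24}\Big\}\qquad\text{for all }t\ge1.
\]
\end{theorem}

With $\gamma=\sqrt{L\Delta_0}$, the gradient grows to $\sqrt{L\Delta_0}$ and stays there. Together with Theorem~\ref{thm:main} for $\sigma=0$, this shows that the largest safe step size is $\Theta(\eps/L)$. The example feeds the method a gradient that increases too slowly for the denominator to respond. On noisy problems, the restriction $\eta=O(\eps/L)$ slows the method down.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0\le\eps\le\sigma$, $\sigma^2\le L\Delta_0$ and $0<\tau\le c\sigma$. Suppose that, for some $\eta>0$, $\beta_2\in[0,1)$ and $T\ge1$, Algorithm~\ref{alg} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|\le\tau
\]
on every instance of Assumption~\ref{ass} with $\|g_t\|_\infty\le3\sigma$. Then $\eps>0$, and
\begin{equation}\label{eq:necessary}
\eta\le C\min\Big\{\frac\eps L,\frac{\tau^2}{Ld\sigma}\Big\},\qquad T\ge\frac{c\,\sigma\Delta_0}{\eta\tau^2}.
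\end{equation}
Consequently,
\begin{equation}\label{eq:lower}
T\ge c\Big(\frac{d\sigma^2L\Delta_0}{\tau^4}+\frac{\sigma L\Delta_0}{\eps\tau^2}\Big).
\end{equation}
\end{theorem}

On the same class, Corollary~\ref{cor:rate} makes even the average squared gradient norm at most $\tau^2$ as soon as
\begin{equation}\label{eq:upperT}
T\ge C\Big(\frac{d\sigma^2L\Delta_0}{\tau^4}+\frac{\sigma}{\eps\tau^2}\Big[L\Delta_0+d\sigma^2\log\frac{e\,d\sigma^3}{\eps\tau^2}\Big]\Big).
\end{equation}
If $L\Delta_0\ge d\sigma^2$, the bounds \eqref{eq:lower} and \eqref{eq:upperT} differ only by a logarithm in the second term. If $L\Delta_0$ dominates the bracket, they agree up to a constant in all of $d,\sigma,L,\Delta_0,\eps$ and $\tau$. The proof of the second term of \eqref{eq:lower} bounds the gradient at every iterate, so selecting the best iterate does not avoid it.

\begin{remark}
Our stochastic lower bounds use oracles whose distribution depends on the past, which is permitted by Assumption~\ref{ass} and by the hypotheses of \eqref{eq:old}. They concern Algorithm~\ref{alg} with its bias corrections. In the uncorrected variant, letting $\beta_2\to1$ at a fixed horizon switches the normalization off and leaves heavy-ball SGD with step size $\eta/\eps$.
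\end{remark}

\subsection{The bias floor}

Fix $\beta_2$ and $\eps\le\sigma$. As $T\to\infty$ and then $\eta\to0$, the right side of \eqref{eq:l1} tends to a limit of order $d(1-\beta_2)\sigma^3/\eps$. The floor in \eqref{eq:old} is larger by a factor $(G/\eps)^3$. The remaining power of $1/\eps$ is necessary.

\begin{theorem}\label{thm:floor}
Let $d\ge2$, $0<\eps\le\sigma$ and $\beta_2\in[0,1)$. Put
\[
\Lambda=\log\frac{e\sigma}{(1-\beta_2)\eps},\qquad\Phi=\frac{d(1-\beta_2)\sigma^3}{\eps\Lambda},
\]
and assume $L\Delta_0\ge\Phi$. There is an instance of Assumption~\ref{ass}, with convex $F$ and bounded stochastic gradients, such that for every sufficiently small $\eta>0$, Algorithm~\ref{alg} satisfies with probability at least $1/2$
\[
\|\nabla F(x_t)\|^2\ge\frac1d\|\nabla F(x_t)\|_1^2\ge c\,\Phi\qquad\text{for all }t\ge0.
\]
\end{theorem}

In this example, half of the coordinates see rare spikes. Between spikes their denominators fall to about $\eps$, and they move uphill quickly. The other half have denominators of at least order $\sigma$ and move downhill slowly. The ascent in the first group cancels the descent in the second.

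\subsection{Nondegenerate noise}

The factors $1/\eps$ in these lower bounds come from coordinates in which the observed gradient is almost predictable. Patitucci and Mokhtari \cite{pm} argue that $\sigma$ should replace $\eps$ when the variance estimate is stable, and they take such stability as a hypothesis. The next result derives the replacement from a condition on the noise alone.

\begin{theorem}\label{thm:density}
Let Assumption~\ref{ass} hold, and suppose that, given $\cF_{t-1}$, each $\xi_{t,i}$ has a density bounded by $1/\kappa$. Run Algorithm~\ref{alg} with any $\eps\ge0$ and with $\lfloor1/(1-\beta_2)\rfloor\ge\log_2T$. For $\alpha\in(0,1)$ put
\[
\eps_\star=\max\Big\{\eps,\frac{\beta_1\kappa\alpha}{40d}\Big\}.
\]
If $\eta\le c_0\eps_\star/L$, there is an event $\Omega_0$ of probability at least $1-\alpha$ such that \eqref{eq:l1} and \eqref{eq:l2} hold with the gradient norms multiplied by $\mathbf 1_{\Omega_0}$, and with $\eps_\star$ in place of $\eps$ in $K$, $\ell$, $\rho$ and $\cE$.
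\end{theorem}

For example, take Gaussian noise of variance $\sigma^2$ and $\eps=0$. With the tuning of Corollary~\ref{cor:rate} computed from $\eps_\star$, for all large $T$,
\[
\Big(\frac1T\sum_{t=0}^{T-1}\E\big[\|\nabla F(x_t)\|\mathbf 1_{\Omega_0}\big]\Big)^2
\le C\sigma\sqrt{\frac{dL\Delta_0}{T}}+\frac{CdB}{\alpha T}.
\]

\section{Conclusion}

MVN-Grad attains the leading-order nonconvex rate of SGD. Its worst-case dependence on $\eps$ consists of a step-size limit of order $\eps/L$, an additional $\sigma L\Delta_0/(\eps\tau^2)$ iterations, and a bias floor proportional to $(1-\beta_2)/\eps$. Each of these is tight up to a logarithm in the regimes stated above.

Some questions remain. We treat $\beta_1$ as a constant. Without bounded gradients, we control the expected gradient norm but not its expected square. We also have not shown that the stochastic lower bounds hold for i.i.d.\ noise.

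\appendix

\section{Extended related work}\label{app:related}

\paragraph{Variance-based normalizers.}
The closest result is the bound \eqref{eq:old} of \cite{pm}. The nonconvex analysis of AdaBelief \cite{adabelief} assumes that $s_t$ is nondecreasing and bounded below by a positive constant. The rate for ACProp \cite{acprop} depends on uniform bounds for the preconditioner, which are supplied by $\eps$ and by the gradient bound. The same paper studies the failure of AdaBelief on the spike example of Reddi, Kale and Kumar \cite{reddi}. Ibragimov and Jentzen \cite{ij} study bounded trajectories of AdaBelief with exact gradients.

\paragraph{Second-moment normalizers.}
D\'efossez et al.\ \cite{defossez} analyze Adam with bounded gradients, and Wang et al.\ \cite{wangadam} obtain the optimal order in the accuracy without that assumption. Our $\ell_1$ criterion follows \cite{lidonglin}. Jin et al.\ \cite{jin} determine the rate in $T$ of the expected average squared gradient norm for Adam under moment assumptions, with the other parameters fixed. Their lower bounds also use oracles that depend on the past. These results do not cover centered denominators.

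\paragraph{Techniques.}
The virtual iterate is standard for momentum methods \cite{lgy}. We take it, and the splitting of $\E_{t-1}z_t$ into a main term and a covariance, from \cite{pm}. Telescoping inverse denominators appear in \cite{chen,wangadagrad}. The logarithmic potential appears in \cite{ward,defossez}, and the removal of weights by H\"older's inequality in \cite{ward,lidonglin}. The first variance estimate in Lemma~\ref{lem:step} is the Bhatia--Davis inequality \cite{bd}. Fitting a smooth function to a prescribed trajectory is a classical way to prove lower bounds \cite{cgt}. Rare spikes that cause ascent originate in \cite{reddi}, and \cite{jin} uses such ascent to sustain a long plateau for Adam. The new ingredients are the second-moment bound of Lemma~\ref{lem:step}, the slowly increasing gradient of Theorem~\ref{thm:ramp}, and the masking oracle of Section~\ref{app:lower}.

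\section{Theory}

In this appendix we write $\beta=\beta_1$, $a_t=\nabla F(x_{t-1})$, $w_t=1/D_t$, and
\[
\delta_t=a_t-m_{t-1},\qquad\zeta_t=g_t-m_{t-1}=\delta_t+\xi_t.
\]
The vectors $a_t$ and $\delta_t$ are $\cF_{t-1}$-measurable, and $r_t=\beta\zeta_t$. We repeatedly use Young's convolution inequality in the form
\begin{equation}\label{eq:young}
\sum_{t=1}^T\Big(\sum_{k=1}^t\beta^{t-k}y_k\Big)^2\le\frac1{(1-\beta)^2}\sum_{k=1}^Ty_k^2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Proof overview.}
Two scalar lemmas control the bias and the second moment of the normalized noise. A descent argument then bounds the gradients weighted by $w_t$. Last, we bound the denominator and remove the weights.

We allow any $D_t=\psi(\sqrt{\hat s_t})$ satisfying \eqref{eq:psi}. Since $\|z_t\|\le\|g_t\|/\eps$ and $\nabla F$ is Lipschitz, induction shows that $x_t$, $g_t$ and $z_t$ are square integrable. In the two lemmas we fix a coordinate and omit its index. Put
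\[
A_t=(1-\theta_t)\hat s_{t-1},\qquad w_t^\circ=1/\psi(\sqrt{A_t}).
\]
Both are $\cF_{t-1}$-measurable, and $w_t\le w_t^\circ\le1/\eps$.

\begin{lemma}\label{lem:path}
The following hold along every path.
\begin{enumerate}[label=(\alph*)]
\item $\sum_{t=1}^T(w_t^\circ-w_t)\le(1+T\bar\theta)/\eps$.
\item Suppose $\eps\le\sigma$. Let $q_t=\eps^2+\min\{\hat s_t,3\sigma^2\}$ and $\chi_t=\theta_t^{-1}\big(1-(1-\theta_t)q_{t-1}/q_t\big)$. Then $\chi_t\ge0$ and $\sum_{t=1}^T\chi_t\le T+\ell/\theta_T$. Moreover, $r_t^2w_t^2\le4\chi_t$ whenever $A_t\le\sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Set $w_0=1/\eps$. By \eqref{eq:psi} and $1-\sqrt{1-\theta_t}\le\theta_t$,
\[
w_t^\circ-w_{t-1}=w_t^\circ w_{t-1}\big(\psi(\sqrt{\hat s_{t-1}})-\psi(\sqrt{A_t})\big)
\le w_t^\circ w_{t-1}\theta_t\sqrt{\hat s_{t-1}}\le\theta_t/\eps.
\]
Sum over $t$ and add $\sum_t(w_{t-1}-w_t)\le1/\eps$.

(b) Since $\hat s_t\ge(1-\theta_t)\hat s_{t-1}$, we have $q_t\ge(1-\theta_t)q_{t-1}$, so $\chi_t\ge0$. With $\phi_t=\log(q_t/\eps^2)\in[0,\ell]$,
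\[
\chi_t=1+(\theta_t^{-1}-1)\Big(1-\frac{q_{t-1}}{q_t}\Big)\le1+(\theta_t^{-1}-1)(\phi_t-\phi_{t-1}).
\]
The factors $\theta_t^{-1}-1$ are nonnegative and nondecreasing. Summation by parts therefore gives $\sum_t\chi_t\le T+(\theta_T^{-1}-1)\phi_T\le T+\ell/\theta_T$.

Now let $A_t\le\sigma^2$. We have $\theta_t\chi_t\ge1-(\eps^2+A_t)/q_t$. If $\hat s_t\le3\sigma^2$, the right side equals $\theta_tr_t^2/(\eps^2+\hat s_t)$. Otherwise it is at least $2\sigma^2/(\eps^2+3\sigma^2)\ge1/2$, while $\theta_tr_t^2/(\eps^2+\hat s_t)\le1$. In both cases $r_t^2/(\eps^2+\hat s_t)\le2\chi_t$. Finally, $D_t^2\ge\max\{\eps^2,\hat s_t\}\ge(\eps^2+\hat s_t)/2$.
\end{proof}

The next lemma bounds the errors of one step by the quantities summed in Lemma~\ref{lem:path}.

\begin{lemma}\label{lem:step}
Let $W_t=\E_{t-1}w_t$, $J_t=w_t^\circ-W_t$ and $b_t=\E_{t-1}[\xi_tw_t]$. Then
\begin{equation}\label{eq:bias}
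\frac{b_t^2}{W_t}\le\sigma^2\min\Big\{J_t,\frac{2\theta_t\sigma^2}{\eps^3}\Big\},\qquad
\E_{t-1}[\xi_t^2w_t^2]\le\frac{\sigma^2}{\eps^2}.
\end{equation}
If $\eps\le\sigma$, then also
\begin{equation}\label{eq:second}
\E_{t-1}[\xi_t^2w_t^2]\le1+\frac{64}{\beta^2}\E_{t-1}\chi_t+\frac{12\sigma^2J_t}{\eps}.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $t$, and all expectations are conditional on $\cF_{t-1}$. Since $\E\xi=0$, Cauchy--Schwarz gives $b^2\le\sigma^2\Var(w)$. As $0<w\le w^\circ$,
\[
\Var(w)\le w^\circ W-W^2=WJ.
\]
Next, $D=\psi\big(\sqrt{A+\theta\beta^2(\delta+\xi)^2}\big)$ is $\sqrt\theta$-Lipschitz in $\xi$. For a conditionally independent copy $(\xi',w')$ we thus have $|w-w'|\le\sqrt\theta\,|\xi-\xi'|ww'$, and hence
\[
\Var(w)=\tfrac12\E(w-w')^2\le2\theta\,\E[\xi^2w^2]\,\E[w^2]\le2\theta\cdot\frac{\sigma^2}{\eps^2}\cdot\frac W\eps.
\]
This proves the first bound in \eqref{eq:bias}. The second follows from $w\le1/\eps$.

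We turn to \eqref{eq:second}. If $A>\sigma^2$, then $w\le1/\sigma$ and the left side is at most $1$. Assume $A\le\sigma^2$. Since $|\xi|\le2\max\{|\zeta|,|\delta|\}$, we have $\xi^2\le4\zeta^2+\min\{\xi^2,4\delta^2\}$. Therefore
\[
\E[\xi^2w^2]\le4\E[\zeta^2w^2]+\big(\min\{\sigma,2|\delta|\}\,w^\circ\big)^2.
\]
The identities $w^\circ=J+W$ and $\delta W=\E[\zeta w]-b$ give
\[
\min\{\sigma,2|\delta|\}\,w^\circ\le\sigma J+2|\E[\zeta w]|+2|b|.
\]
We square this and use $b^2\le\sigma^2WJ$ to obtain
\[
\E[\xi^2w^2]\le16\E[\zeta^2w^2]+12\sigma^2J(J+W).
\]
Here $J+W\le1/\eps$, and $\zeta^2w^2=r^2w^2/\beta^2\le4\chi/\beta^2$ by Lemma~\ref{lem:path}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All sums over $t$ run from $1$ to $T$.

\medskip\noindent\textbf{Step 1: Total error.}
Define
\[
S_t=\sum_ia_{t,i}^2W_{t,i},\qquad Q_t=\sum_i\frac{b_{t,i}^2}{W_{t,i}},\qquad
H_t=\sum_i\E_{t-1}[\xi_{t,i}^2w_{t,i}^2].
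\]
We claim that
\begin{equation}\label{eq:errors}
\sum_t\E[Q_t+L\eta H_t]\le CT\rho\Big(L\eta d+\frac{d\sigma^2\bar\theta}\eps\Big).
\end{equation}
If $\rho=\sigma^2/\eps^2$, this follows by summing \eqref{eq:bias}. Otherwise $\rho=1+\ell/(T\theta_T)$ and $\eps<\sigma$. Since $\ell\ge1$ and $\bar\theta\ge\theta_T$, we have $1+T\bar\theta\le\rho T\bar\theta$. Lemma~\ref{lem:path} then gives, in each coordinate,
\[
\sum_t\E J_{t,i}\le\rho T\bar\theta/\eps,\qquad\sum_t\E\chi_{t,i}\le\rho T.
\]
Now \eqref{eq:errors} follows from $b_{t,i}^2/W_{t,i}\le\sigma^2J_{t,i}$, from \eqref{eq:second}, and from $L\eta\le\eps$.

\medskip\noindent\textbf{Step 2: Descent.}
Let $\lambda_k=\sum_{j\ge k}\pi_{j,k}$, which lies in $[1,1/(1-\beta)]$ by \eqref{eq:weights}, and set
\begin{equation}\label{eq:virtual}
\tilde x_t=x_0-\eta\sum_{k\le t}\lambda_kz_k.
\end{equation}
Then $x_t-\tilde x_t=\eta\sum_{k\le t}\big(\sum_{j>t}\pi_{j,k}\big)z_k$, so
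\begin{equation}\label{eq:gap}
\max\{\|x_t-\tilde x_t\|,\|x_t-x_{t-1}\|\}\le\frac\eta{1-\beta}\sum_{k\le t}\beta^{t-k}\|z_k\|.
\end{equation}
With $Z=L\eta^2\sum_t\|z_t\|^2$, inequality \eqref{eq:young} yields
\begin{equation}\label{eq:movement}
L\sum_t\big(\|x_t-\tilde x_t\|^2+\|x_t-x_{t-1}\|^2\big)\le CZ.
\end{equation}
By smoothness and $\|\nabla F(\tilde x_{t-1})-a_t\|\le L\|\tilde x_{t-1}-x_{t-1}\|$,
\[
F(\tilde x_t)\le F(\tilde x_{t-1})-\eta\lambda_t\langle a_t,z_t\rangle
+\frac L2\|x_{t-1}-\tilde x_{t-1}\|^2+L\eta^2\lambda_t^2\|z_t\|^2.
\]
Summing gives $\eta\sum_t\lambda_t\langle a_t,z_t\rangle\le\Delta_0+CZ$. Moreover,
\[
\E_{t-1}\langle a_t,z_t\rangle=S_t+\sum_ia_{t,i}b_{t,i}\ge\frac{S_t-Q_t}2,\qquad
\E_{t-1}\|z_t\|^2\le\frac{2S_t}\eps+2H_t.
\]
Consequently,
\[
\frac\eta2\sum_t\E S_t\le\Delta_0+C\eta\sum_t\E Q_t+C\,\E Z,\qquad
\E Z\le2c_0\eta\sum_t\E S_t+2L\eta^2\sum_t\E H_t.
\]
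The constant $C$ here does not depend on $c_0$. For $c_0$ small enough we can substitute the second inequality into the first and absorb the term $\sum_t\E S_t$. By \eqref{eq:errors},
\begin{equation}\label{eq:energy}
\frac1T\sum_t\E\sum_i\frac{a_{t,i}^2}{D_{t,i}}=\frac1T\sum_t\E S_t\le C\cE,\qquad\E Z\le C\eta T\cE.
\end{equation}

\medskip\noindent\textbf{Step 3: Signal and noise in the denominator.}
The residual is linear in the gradient sequence. Write $r_t=r_t^a+r_t^\xi$ for the residuals of the sequences $(a_t)$ and $(\xi_t)$. By Minkowski's inequality and $\psi(y)\le\eps+y$,
\begin{equation}\label{eq:split}
D_{t,i}\le\eps+P_{t,i}+N_{t,i},
\end{equation}
where $P_{t,i}^2=\theta_t\sum_{k\le t}\beta_2^{t-k}(r^a_{k,i})^2$ and $N_{t,i}^2=\theta_t\sum_{k\le t}\beta_2^{t-k}(r^\xi_{k,i})^2$.

For the signal, put $\Sigma_i=\sum_t(r^a_{t,i})^2$ and $\Sigma=\sum_i\Sigma_i$. By \eqref{eq:res}, $r_t^a=\sum_{k\le t}\beta^{t-k+1}(a_k-a_{k-1})$ with $a_0=0$. Smoothness gives $\|a_1\|^2\le2L\Delta_0$ and $\|a_{k+1}-a_k\|\le L\|x_k-x_{k-1}\|$. Hence \eqref{eq:young}, \eqref{eq:movement} and \eqref{eq:energy} imply
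\[
\E\Sigma\le CL(\Delta_0+\E Z)\le CTL\eta\cE.
\]
By \eqref{eq:weights}, $P_{t,i}^2\le U_{t,i}+\Sigma_i/t$, where $U_{t,i}=(1-\beta_2)\sum_{k\le t}\beta_2^{t-k}(r_{k,i}^a)^2$ satisfies $\sum_tU_{t,i}\le\Sigma_i$. It follows that $\sum_t\|P_t\|\le3\sqrt{T\Sigma}$. It also follows that $P_{t,i}>K$ for at most $4\Sigma_i/K^2$ values of $t$, since one of $U_{t,i}$ and $\Sigma_i/t$ must then exceed $K^2/2$. Thus
\begin{equation}\label{eq:signal}
\frac1T\sum_t\E\|P_t\|\le C\sqrt{L\eta\cE},\qquad
\frac1T\sum_{t,i}\Prob(P_{t,i}>K)\le\frac{CL\eta\cE}{K^2}.
\end{equation}

For the noise, Jensen's inequality gives $(r^\xi_{j,i})^2\le2\xi_{j,i}^2+2(1-\beta)\sum_{k\le j}\beta^{j-k}\xi_{k,i}^2$. Therefore $N_{t,i}^2\le4\sum_{k\le t}\omega_{t,k}\xi_{k,i}^2$, where the deterministic weights
\[
\omega_{t,k}=\frac{\theta_t}2\Big(\beta_2^{t-k}+(1-\beta)\sum_{j=k}^t\beta_2^{t-j}\beta^{j-k}\Big)
\]
satisfy $\omega_{t,k}\le\theta_t$ and $\sum_k\omega_{t,k}\le1$. Let $Y_{t,i}=\sum_{k\le t}\omega_{t,k}(\xi_{k,i}^2-\E_{k-1}\xi_{k,i}^2)$. This is a sum of martingale differences, so
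\begin{equation}\label{eq:noise}
N_{t,i}^2\le4\sigma^2+4Y_{t,i},\qquad\E N_{t,i}^2\le4\sigma^2,\qquad\E Y_{t,i}^2\le\theta_t\nu^4.
\end{equation}

\medskip\noindent\textbf{Step 4: Removing the weights.}
For (i), we have $|a_{t,i}|\le G$, $D_{t,i}\le2G+\eps$ and $\nu^4\le4G^2\sigma^2$. The bound on $D_{t,i}$ and \eqref{eq:energy} give the first entry of the minimum. If $P_{t,i}\le K$ and $Y_{t,i}\le K^2$, then $D_{t,i}\le5K$ by \eqref{eq:split} and \eqref{eq:noise}. Hence
\[
a_{t,i}^2\le5K\frac{a_{t,i}^2}{D_{t,i}}+G^2\mathbf 1\{P_{t,i}>K\}+G^2\mathbf 1\{Y_{t,i}>K^2\}.
\]
The second entry follows from \eqref{eq:energy}, \eqref{eq:signal} and Chebyshev's bound $\Prob(Y_{t,i}>K^2)\le4\theta_tG^2\sigma^2/K^4$.

For (ii), Cauchy--Schwarz and \eqref{eq:energy} give
\[
\Big(\frac1T\sum_t\E\|a_t\|_1\Big)^2\le\frac{C\cE}T\sum_t\E\|D_t\|_1,\qquad
\Big(\frac1T\sum_t\E\|a_t\|\Big)^2\le\frac{C\cE}T\sum_t\E\|D_t\|_\infty.
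\]
By \eqref{eq:split} and \eqref{eq:noise},
\begin{align*}
\E\|D_t\|_1&\le d(\eps+2\sigma)+\sqrt d\,\E\|P_t\|,\\
\E\|D_t\|_\infty&\le\eps+\E\|P_t\|+2\min\big\{\sqrt d\,\sigma,\ \sigma+(d\theta_t)^{1/4}\nu\big\}.
\end{align*}
The last line uses $\E\|N_t\|\le2\sqrt d\,\sigma$ and $\E\max_i|Y_{t,i}|^{1/2}\le(\sum_i\E Y_{t,i}^2)^{1/4}$. Averaging over $t$, with \eqref{eq:signal} and the concavity of $y\mapsto y^{1/4}$, proves \eqref{eq:l1} and \eqref{eq:l2}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
We have $T\theta_T\ge\ell$, so $\rho\le\min\{\sigma^2/\eps^2,2\}\le8\sigma^2/K^2$. Also $T\bar\theta\le2(\ell+\log T)$, so $d\sigma^2\bar\theta\le2B/T$. The choice of $\eta$ gives
\[
\frac{K\Delta_0}{\eta T}\le\frac{KL\Delta_0}{c_0\eps T}+\sigma\sqrt{\frac{dL\Delta_0}T},\qquad
K\rho L\eta d\le8\sigma\sqrt{\frac{dL\Delta_0}T},\qquad
\rho L^2\eta^2d\le\frac{8L\Delta_0}T.
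\]
Hence
\[
K\cE\le C\sigma\sqrt{\frac{dL\Delta_0}T}+\frac{CKB}{\eps T},\qquad L\eta\cE\le\frac{CB}T.
\]
Substituting in \eqref{eq:sq} and using $G^2/K^2\le1+G^4/K^4$ proves \eqref{eq:rate}. If $T\ge B/K^2$, then $\sqrt{L\eta\cE}\le CK$, and the other claims follow from \eqref{eq:l1} and \eqref{eq:l2}.
\end{proof}

To deduce \eqref{eq:upperT}, let $G=3\sigma$ and $\eps,\tau\le\sigma$, and put $X=d\sigma^3/(\eps\tau^2)$. Then $X\ge\sigma/\eps\ge1$, so $\ell\le2\log(eX)$. The logarithmic part of \eqref{eq:rate} is at most $C\tau^2X(\ell+\log T)/T$, which is at most $\tau^2/3$ once $T\ge CX\log(eX)$. The other two parts give the other two terms of \eqref{eq:upperT}.

\subsection{Proof of Theorem~\ref{thm:ramp}}

\begin{proof}
Put $h=(1-\beta)^2L\eta/24$ and $\gamma_t=\min\{\gamma,ht\}$. We first compute the iterates produced by the inputs $g_t=-\gamma_t$, and then fit a function to them.

By \eqref{eq:res}, $r_t=-\sum_{k\le t}\beta^{t-k+1}(\gamma_k-\gamma_{k-1})$, so $0<|r_t|\le h/(1-\beta)$. Thus
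\[
0<D_t\le\frac h{1-\beta}+\eps\le\frac{(1-\beta)L\eta}{12}.
\]
All $z_k$ are negative, $\pi_{t,t}\ge1-\beta$, and $\gamma_{t+1}\le2\gamma_t$. Therefore
\begin{equation}\label{eq:spacing}
x_t-x_{t-1}\ge\frac{(1-\beta)\eta\gamma_t}{D_t}\ge\frac{12\gamma_t}L\ge\frac{4(\gamma_t+\gamma_{t+1})}L.
\end{equation}
Let $\vartheta(y)=y\,(\max\{0,1-|y|/4\})^2$. This function is $1$-smooth and is supported on $[-4,4]$. It satisfies $\vartheta(0)=0$, $\vartheta'(0)=1$, $|\vartheta|\le1$ and $|\vartheta'|\le1$. Define
\[
F(x)=-\sum_{t\ge1}\frac{\gamma_t^2}L\,\vartheta\Big(\frac{L(x-x_{t-1})}{\gamma_t}\Big).
\]
By \eqref{eq:spacing}, the supports of the summands have disjoint interiors and do not accumulate. So $F$ is $L$-smooth, $|F|\le\gamma^2/L$, $|F'|\le\gamma$, $F(x_0)=0$, and $F'(x_{t-1})=-\gamma_t$. By induction, the run on $F$ is the one computed above.
\end{proof}

The same proof applies to AdaBelief with the denominator $D_t$. Its step satisfies \eqref{eq:spacing} because $-m_t\ge(1-\beta)\gamma_t$.

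\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By translation we take $x_0=0$. Two constructions are used both here and for Theorem~\ref{thm:floor}.

\paragraph{The masking oracle.}
Consider one coordinate in which $|a_t|\le\gamma$ for all $t$. If $|\delta_t|\ge\sigma$, the oracle returns $g_t=a_t$. Otherwise it returns
\[
g_t=m_{t-1}\pm\sigma\qquad\text{with probabilities }\tfrac12(1\pm\delta_t/\sigma).
\]
This oracle is unbiased, has conditional variance at most $\sigma^2$, and satisfies $|\xi_t|\le2\sigma$. In both cases $|\zeta_t|=\max\{\sigma,|\delta_t|\}$, which is known before the draw. Since the weights in $\hat s_t$ sum to one,
\begin{equation}\label{eq:mask}
w_t\text{ is }\cF_{t-1}\text{-measurable},\qquad w_t\le\frac1{\beta\sigma},\qquad|g_t|\le\gamma+2\sigma.
\end{equation}
In particular, $(w_t\xi_t)$ is a martingale difference sequence bounded by $2/\beta$, with conditional variances at most $1/\beta^2$.

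\paragraph{The plateau.}
For $\Delta>0$, let $\varphi_\Delta(y)$ equal $0$ for $y\le-3\Delta/2$, equal $(y+3\Delta/2)^2/(2\Delta)$ for $-3\Delta/2\le y\le-\Delta/2$, and equal $y+\Delta$ for $y\ge-\Delta/2$. If $\|v\|^2\le L\Delta$, then $F(x)=\varphi_\Delta(\langle v,x\rangle)$ is convex and $L$-smooth, and has initial gap $\Delta$. It satisfies $|\nabla_iF|\le|v_i|$ everywhere, and $\nabla F=v$ on the half-space $\{\langle v,x\rangle\ge-\Delta/2\}$.

Call the run with $a_t\equiv v$ the \emph{linear run}. We couple the run on $F$ with it, so that the two agree until they leave this half-space. In the linear run, the sequence $(z_t)$ does not depend on $\eta$. We have $-x_n=\eta\sum_{k\le n}\lambda_{k,n}z_k$, where
\[
\lambda_{k,n}=\sum_{j=0}^{n-k}\frac{(1-\beta)\beta^j}{1-\beta^{k+j}}
\]
is positive, nonincreasing in $k$, and at most $1/(1-\beta)$. Summation by parts gives
\begin{equation}\label{eq:abel}
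-\langle v,x_n\rangle\le\frac\eta{1-\beta}\max_{0\le j\le n}\sum_{k=1}^j\langle v,z_k\rangle.
\end{equation}

The first lemma shows that descent is slow under the masking oracle.

\begin{lemma}\label{lem:slow}
Let $C_1=48/(1-\beta)^2$, and suppose $\gamma^2\le L\Delta$ and $\eta\sigma\le C_1\Delta$. Run Algorithm~\ref{alg} on $f(x)=\varphi_\Delta(\gamma x)$ with the masking oracle. With probability at least $1/2$, we have $f'(x_t)=\gamma$ for all $0\le t\le c_1\sigma\Delta/(\eta\gamma^2)$.
\end{lemma}

\begin{proof}
Let $n=\lfloor c_1\sigma\Delta/(\eta\gamma^2)\rfloor$. In the linear run, $z_k=\gamma w_k+w_k\xi_k$. By \eqref{eq:mask} and Doob's $L^2$ inequality,
\[
\E\max_{0\le j\le n}\sum_{k=1}^jz_k\le\frac{n\gamma}{\beta\sigma}+\frac{2\sqrt n}\beta.
\]
By \eqref{eq:abel} and Markov's inequality, the probability of leaving the half-line by time $n$ is at most
\[
\frac{2\eta\gamma}{(1-\beta)\Delta}\Big(\frac{n\gamma}{\beta\sigma}+\frac{2\sqrt n}\beta\Big)
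\le\frac{2\big(c_1+2\sqrt{c_1C_1}\big)}{\beta(1-\beta)}.
\]
This is at most $1/2$ for small $c_1$.
\end{proof}

The second lemma shows that noise keeps the iterates away from a minimizer.

\begin{lemma}\label{lem:diffuse}
There are $c_2\in(0,1/16]$ and $C_2$ with the following property. Let $\eps\le\sigma$, and let $f'(x)$ be $Lx$ clipped to $[-\gamma,\gamma]$. If $\gamma^2\le c_2\sigma\min\{\sigma,L\eta\}$ and $T\ge C_2(1+\gamma^2/(L\eta)^2)$, then Algorithm~\ref{alg} with the masking oracle satisfies $\frac1T\sum_{t=0}^{T-1}\E|f'(x_t)|\ge c_2\gamma$.
\end{lemma}

\begin{proof}
Since $\gamma\le\sigma/4$, we have $|g_t|,|m_t|\le3\sigma$, and so $w_t\ge1/(7\sigma)$. Also $|z_t|\le3/\beta$, so $|x_t-\tilde x_t|\le C\eta$ by \eqref{eq:gap}.

Fix $t\ge0$ and $n\ge144/(1-\beta^2)$. Let $\|\cdot\|_I$ be the Euclidean norm of a sequence restricted to $I=\{t+1,\dots,t+n\}$. For $k\in I$,
\[
\zeta_k=g_k-\beta^{k-1-t}m_t-(1-\beta)\sum_{t<j<k}\beta^{k-1-j}g_j.
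\]
Using $|\zeta_k|\ge\sigma$ and \eqref{eq:young},
\[
\sigma\sqrt n\le\|\zeta\|_I\le2\|g\|_I+\frac{3\sigma}{\sqrt{1-\beta^2}}\le2\|\xi\|_I+\frac{\sigma\sqrt n}2+\frac{\sigma\sqrt n}4.
\]
Thus $\|\xi\|_I\ge\sigma\sqrt n/8$ along every path. The martingale sum $M=\sum_{k\in I}\lambda_kw_k\xi_k$ therefore has $\E M^2\ge n/56^2$. Its increments are bounded by $C$, so $\E M^4\le Cn^2$ by the Azuma--Hoeffding inequality. The Paley--Zygmund inequality gives $\Prob(|M|\ge c_3\sqrt n)\ge c_3$ for some $c_3$. On this event, \eqref{eq:virtual} yields
\[
|x_{t+n}-x_t|\ge\eta\big(c_3\sqrt n-C_3n\gamma/\sigma-C_3\big).
\]

Take $n=\lceil C_4(1+\gamma^2/(L\eta)^2)\rceil$, with $C_4\ge144/(1-\beta^2)$ so large that $c_3\sqrt n/2\ge C_3+2\gamma/(L\eta)$. The hypothesis on $\gamma$ gives $n\gamma^2/\sigma^2\le4C_4c_2$. The constants $c_3,C_3,C_4$ do not depend on $c_2$, so for small $c_2$ we have $C_3n\gamma/\sigma\le c_3\sqrt n/2$. Then $|x_{t+n}-x_t|\ge2\gamma/L$ on the event above, and $|f'|=\gamma$ at one of these two points. Hence
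\[
\E|f'(x_t)|+\E|f'(x_{t+n})|\ge c_3\gamma.
\]
With $C_2=4C_4$ we have $T\ge2n$. Summing over $0\le t<T-n$ shows that the average is at least $c_3\gamma/4$. We take $c_2\le c_3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\gamma=4\tau$ and $\Delta=\Delta_0/2$. Since $\tau\le c\sigma$ with $c$ small and $L\Delta\ge\sigma^2/2$, we have $\gamma\le\sigma$ and $\gamma^2\le L\Delta$. All objectives below are separable, so the algorithm runs on each coordinate separately. Unused coordinates have zero gradient and zero noise; when $\eps=0$ we give them the masking oracle, so that their denominators are positive. All instances satisfy $\|g_t\|_\infty\le3\sigma$.

\medskip\noindent\textbf{Step 1: The step size is $O(\eps/L)$.}
Suppose $\eta\ge24\eps/((1-\beta)L)$. In the first coordinate use the function of Theorem~\ref{thm:ramp} with exact gradients. In the second use the instance of Lemma~\ref{lem:slow}. The sum is $L$-smooth and has initial gap at most $\Delta_0$.

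With $h=(1-\beta)^2L\eta/24$, the first partial derivative at $x_t$ has magnitude $\gamma$ whenever $t+1\ge\gamma/h$. If $h\ge\gamma$, this covers all $t$. If $h<\gamma$, then
\[
\eta\sigma\le\frac{24\sigma^2}{(1-\beta)^2L}\le C_1\Delta,
\]
so Lemma~\ref{lem:slow} applies. With probability at least $1/2$, the second partial derivative equals $\gamma$ up to time $c_1\sigma\Delta/(\eta\gamma^2)$. This time is at least $\gamma/h$, because $\gamma^3\le c_1(1-\beta)^2\sigma L\Delta/24$ for small $c$.

In either case, with probability at least $1/2$ we have $\|\nabla F(x_t)\|\ge4\tau$ for all $t\ge0$. This contradicts the assumed guarantee. Hence $\eta<24\eps/((1-\beta)L)$, and in particular $\eps>0$.

\medskip\noindent\textbf{Step 2: The horizon is $\Omega(\sigma\Delta_0/(\eta\tau^2))$.}
By Step 1 and $\eps\le\sigma$, we again have $\eta\sigma\le C_1\Delta$. Lemma~\ref{lem:slow} then contradicts the guarantee unless
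\begin{equation}\label{eq:Tlow}
T>\frac{c_1\sigma\Delta}{16\eta\tau^2}=\frac{c_1L\Delta}{16\tau^2}\cdot\frac\sigma{L\eta}.
\end{equation}

\medskip\noindent\textbf{Step 3: The step size is $O(\tau^2/(Ld\sigma))$.}
Let $\bar\gamma=2\tau/(c_2\sqrt d)$. For small $c$ we have $\bar\gamma^2\le c_2\sigma^2$. Suppose that also $\bar\gamma^2\le c_2\sigma L\eta$. Since $L\eta\le C\sigma$ by Step 1,
\[
1+\frac{\bar\gamma^2}{(L\eta)^2}\le\frac{C\sigma}{L\eta}.
\]
As $L\Delta/\tau^2\ge1/(2c^2)$, the bound \eqref{eq:Tlow} implies the condition on $T$ in Lemma~\ref{lem:diffuse} when $c$ is small. Use that instance, with slope $\bar\gamma$, in all $d$ coordinates. Its initial gap is zero, and
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|\ge\frac1{T\sqrt d}\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|_1\ge c_2\bar\gamma\sqrt d=2\tau.
\]
This is a contradiction. So $\sigma L\eta<\bar\gamma^2/c_2\le C\tau^2/d$, which completes the proof of \eqref{eq:necessary}. Inserting each of the two bounds on $\eta$ in \eqref{eq:Tlow} gives \eqref{eq:lower}.
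\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}

\begin{proof}
\textbf{Step 1: The instance.}
For a large constant $C_5\ge8$, set
\[
n=\Big\lceil\frac{C_5\Lambda}{1-\beta_2}\Big\rceil,\qquad p=\frac1{4n},\qquad
\mu=\frac{\sigma\sqrt p}2,\qquad\gamma^2=\frac{\beta\sigma\mu^2}{16\eps},\qquad d'=\lfloor d/2\rfloor.
\]
Let $v$ have $d'$ entries equal to $\mu$, another $d'$ equal to $\gamma$, and a zero entry if $d$ is odd. Then
\[
\|v\|^2\le dp\sigma^3/\eps\le\Phi\le L\Delta_0,\qquad\|v\|_1^2/d\ge d\gamma^2/9\ge c\Phi.
\]
Take $F(x)=\varphi_{\Delta_0}(\langle v,x\rangle)$ and $x_0=0$. In each coordinate of slope $\mu$, let $\xi_t=2\mu(I_t/p-1)$ with i.i.d.\ Bernoulli$(p)$ variables $I_t$. This noise is centered and bounded, and its variance is at most $4\mu^2/p=\sigma^2$. In the coordinates of slope $\gamma$, use the masking oracle. It suffices to show that, with probability at least $1/2$, the linear run never leaves the half-space on which $\nabla F=v$.

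\medskip\noindent\textbf{Step 2: Ascent in the coordinates of slope $\mu$.}
In the linear run, $g_t=-\mu+2\mu I_t/p$. Both $g_t$ and $m_t$ lie in $[-\mu,-\mu+2\mu/p]$, an interval of length $2\sigma\sqrt n$. Thus $r_t^2\le4n\sigma^2$. Put $y=(1-\beta_2)n\ge C_5\Lambda$. We distinguish four kinds of times $t\ge2n$.

\emph{Quiet times}, at which $I_j=0$ for all $t-2n<j\le t$. By \eqref{eq:res}, $r_j^2\le4n\sigma^2\beta^{2n}$ for $t-n<j\le t$. The indices $j\le t-n$ have total weight at most $\beta_2^n$ in $\hat s_t$. Hence, for large $C_5$,
\[
\hat s_t\le4n\sigma^2(\beta^{2n}+\beta_2^n)\le\frac{8y\,e^{-(1-\beta)y}\sigma^2}{1-\beta_2}
\le\frac{e^{-2\Lambda}\sigma^2}{1-\beta_2}\le\eps^2.
\]
So $z_t\le-\mu/(2\eps)$. A time is quiet with probability $(1-p)^{2n}\ge1/2$.

\emph{Times with $I_t=1$ and $I_{t-1}=0$}, which have probability at most $p$. Here
\[
\zeta_t=\beta(g_t-m_{t-2})+(1-\beta)(g_t-g_{t-1})\ge2(1-\beta)\sigma\sqrt n.
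\]
So $\sqrt{\hat s_t}\ge2\beta(1-\beta)\sigma\sqrt y\ge32\eps$ for large $C_5$, and $z_t\le\mu/(16p\eps)$.

\emph{Times with $I_t=I_{t-1}=1$}, which have probability $p^2$. Here $z_t\le2\mu/(p\eps)$.

\emph{All other times.} Here $I_t=0$, so $z_t<0$.

Each kind is determined by a window of fixed length in an i.i.d.\ sequence, so its frequency converges almost surely to its probability. Since $p\le1/32$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tz_t\le-\frac\mu{4\eps}+\frac\mu{16\eps}+\frac{2p\mu}\eps\le-\frac\mu{8\eps}\qquad\text{almost surely.}
\]

\medskip\noindent\textbf{Step 3: The ascent dominates.}
In a coordinate of slope $\gamma$, \eqref{eq:mask} and the strong law for bounded martingale differences give $\limsup_T\frac1T\sum_{t\le T}z_t\le\gamma/(\beta\sigma)$ almost surely. Summing over all coordinates,
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\langle v,z_t\rangle
\le d'\Big(\frac{\gamma^2}{\beta\sigma}-\frac{\mu^2}{8\eps}\Big)=-\frac{d'\mu^2}{16\eps}<0.
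\]
Thus $V=\sup_{j\ge0}\sum_{t=1}^j\langle v,z_t\rangle$ is almost surely finite, and its law does not depend on $\eta$. For all sufficiently small $\eta$, we have $\eta V/(1-\beta)\le\Delta_0/2$ with probability at least $1/2$. On that event, \eqref{eq:abel} shows that $\nabla F(x_t)=v$ for every $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:density}}

\begin{proof}
Almost surely $\zeta_{t,i}\ne0$ for all $t$ and $i$, so the algorithm is well defined even when $\eps=0$.

\medskip\noindent\textbf{Step 1: The variance estimate stays away from zero.}
Let $n_\star=\lfloor1/(1-\beta_2)\rfloor$. Fix a coordinate and a time $t\le T$, and put $n=\min\{t,n_\star\}$. We have $\theta_t\ge\max\{1/t,1-\beta_2\}\ge1/(2n)$. Since $\beta_2\ge1-1/n_\star$, we also have $\beta_2^j\ge1/e$ for $0\le j<n$. Hence
\[
\hat s_t\ge\frac{\beta^2}{2en}\sum_{j=0}^{n-1}\zeta_{t-j}^2.
\]
Let $q=\alpha/(4d)$ and $h=q\kappa/\sqrt{2\pi e}$. The density bound gives $\E_{k-1}\exp(-\zeta_k^2/(2h^2))\le\sqrt{2\pi}\,h/\kappa$. By successive conditioning and Markov's inequality,
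\[
\Prob\Big(\sum_{j=0}^{n-1}\zeta_{t-j}^2\le nh^2\Big)\le e^{n/2}\big(\sqrt{2\pi}\,h/\kappa\big)^n=q^n.
\]
Let $\Omega_0$ be the event that this happens for no coordinate and no $t\le T$. Since $T\le2^{n_\star}$ and $q\le1/4$,
\[
\Prob(\Omega_0^c)\le d\Big(\sum_{n\ge1}q^n+Tq^{n_\star}\Big)\le4dq=\alpha.
\]
On $\Omega_0$, for all $i$ and $1\le t\le T$,
\[
\sqrt{\hat s_{t,i}}\ge\frac{\beta h}{\sqrt{2e}}=\frac{\beta\kappa\alpha}{8e\sqrt\pi\,d}\ge\frac{\beta\kappa\alpha}{40d}.
\]

\medskip\noindent\textbf{Step 2: Coupling.}
On the same probability space, run \eqref{eq:alg} a second time with the same noise sequence $(\xi_t)$, but with the denominator given by $\psi(y)=\max\{y+\eps,\eps_\star\}$. This run satisfies Assumption~\ref{ass} for the same filtration, and $\psi$ satisfies \eqref{eq:psi} with $\eps_\star$ in place of $\eps$. So \eqref{eq:l1} and \eqref{eq:l2} hold for it. By Step 1 and induction on $t$, the two runs coincide up to time $T$ on $\Omega_0$. Restricting the expectations to $\Omega_0$ proves the theorem.
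\end{proof}

\end{document}
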